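# Local Steps in Haar Subspaces: A Sharp Stepsize Threshold for FedSLoP on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSLoP takes several local gradient steps in a uniformly random rank-$r$ subspace of $\mathbb R^d$, shared by all clients, and then averages. Suppose the clients are smooth and convex, have a common minimizer, and their average has condition number $\kappa$. Local steps alone and random subspaces alone then converge linearly with a stepsize independent of $\kappa$. We ask whether their combination does. We prove that, for any number of local steps and any momentum,

$$
O\!\left(\frac{d\kappa}{r}\Big[1+\Big(\frac{\kappa}{rd}\Big)^{1/4}+\frac{\sqrt{\kappa r}}{d}\Big]\right)
$$

rounds halve the mean squared error. The usual drift argument gives $O(d\kappa^{3/2}/r)$. For three or more local steps and $\kappa\le(d/r)^3$, our bound is tight in $\kappa$, $r$ and $d$. Above a critical stepsize proportional to $(rd/\kappa)^{1/4}$, four strongly convex clients with the same minimizer can keep FedSLoP away from it for order $\exp(d^{1/10})$ rounds.

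## 1 Introduction

Federated training saves communication by letting clients take several steps between synchronizations, as in FedAvg [2]. It can also save memory by confining those steps to a subspace. FedSLoP, proposed by He, Huang, Geng and Yuan [1], does both, with a fresh Haar-distributed subspace in every round.

The most favorable setting for local training is *interpolation*, where the client losses are convex and share a minimizer. There FedAvg needs $O(\kappa)$ rounds to halve the error, however different the clients are [3]. Random subspace descent, which is FedSLoP with one local step, needs $O(\kappa/\delta)$ rounds, where $\delta=r/d$ [4].

Neither proof covers the combination. An unprojected local step reduces the distance to the minimizer, but a projected one need not. Averaging over the subspace does not obviously repair this, because every gradient after the first depends on the subspace. Treating that dependence as an arbitrary error forces a stepsize of order $\kappa^{-1/2}$ and gives $O(\kappa^{3/2}/\delta)$ rounds. This raises our question:

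> When all clients agree on the solution, does reusing one Haar subspace for several local steps cost anything?

The answer depends on the product $rd$, whereas the theory in [1] involves only the ratio $r/d$. For $r\le\sqrt d$, reuse costs nothing up to $\kappa\asymp rd$. Past that point, with three or more local steps, the stepsize must shrink. We make three contributions.

- **A drift bound that improves with dimension.** Integration by parts on the Grassmannian controls the mean of the whole nonlinear local trajectory. It yields the upper bound in the abstract, with absolute constants and no assumption of client similarity. In particular, $O(\kappa/\delta)$ rounds suffice at every rank when $\kappa\le d$.

- **Spurious attractors under interpolation.** We construct four strongly convex clients with a common minimizer on which FedSLoP is trapped far from that minimizer. The cause is a resonance between two local steps.

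- **The optimal round complexity.** For a fixed number $\tau\ge3$ of local steps, fixed momentum and $\kappa\le\delta^{-3}$, the best constant stepsize needs
$$
\Theta\!\left(\frac{\kappa}{\delta}\max\Big\{1,\Big(\frac{\kappa}{rd}\Big)^{1/4}\Big\}\right)
$$
rounds in the worst case.

## 2 Related Work

Convergence guarantees for federated methods with shared random subspaces include those for FedSLoP [1], FedSub [6], SSF [7] and Fed-RAC-LoRA [8]. They use the law of the projector only through its mean. FedSub and SSF add correction variables. The theorem of [1] treats nonconvex stochastic problems under uniformly bounded gradient dissimilarity, and gives a sublinear rate with a $T^{-2/3}$ drift term.

Known failures of related methods have other sources. FedAvg has incorrect fixed points when the client minimizers differ [5]. Independent subnetwork training can be biased on quadratics [10], and client-specific SVD subspaces can stall on quadratics [9]. For quadratic objectives, the effect of solving within a random subspace is described asymptotically by LeJeune et al. [11].

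Our tools have classical origins. Lemma 1 is an identity of Stein's type [12], and an infinitesimal form of the change of measure behind the matrix angular Gaussian law [13]. Producing a net drift from two synchronized oscillations is the principle of Lie-bracket averaging [14]. Our exit-time estimate uses Hajek's method [15]. To our knowledge, neither the dimension-dependent guarantee for nonquadratic clients nor the trapping of shared Haar subspaces under interpolation was known.

## 3 Method

### 3.1 The Algorithm

We minimize $f=\frac1N\sum_{i=1}^NF_i$ over $\mathbb R^d$ by Algorithm 1 of [1], with exact gradients. Its parameters are the rank $r$, the number of local steps $\tau$, the stepsize $\eta$ and the momentum $\mu\in[0,1)$. Round $t$ proceeds as follows.

1. Draw the orthogonal projector $\Pi$ onto a uniformly random $r$-dimensional subspace, independently of the past.
2. Each client starts from $\theta_{i,0}=\theta^t$ and $v_{i,0}=0$. For $s<\tau$ it sets
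$$
v_{i,s+1}=\mu v_{i,s}+\Pi\nabla F_i(\theta_{i,s}),\qquad \theta_{i,s+1}=\theta_{i,s}-\eta v_{i,s+1}.
$$
3. The server sets $\theta^{t+1}=\frac1N\sum_i\theta_{i,\tau}$.

### 3.2 The Local Recursion

For $0\le q<s\le\tau$, put

$$
\alpha_{s,q}=\frac{1-\mu^{s-q}}{1-\mu},\qquad S_s=\sum_{q<s}\alpha_{s,q},\qquad \omega_{s,q}=\frac{\alpha_{s,q}}{S_\tau},\qquad \omega_q=\omega_{\tau,q}.
$$

Then $0<\omega_{s,q}\le\omega_q$, $\sum_q\omega_q=1$, and $S_s$ is strictly increasing. For $L$-smooth clients, define the *normalized stepsize* and the *drift parameter*

$$
h=\eta LS_\tau,\qquad \varepsilon=\frac{h^2}{\sqrt{rd}}+\frac{h\sqrt r}{d}.
$$

With $F=F_i/L$ and $\theta=\theta^t$, the displacements $y_s=\theta_{i,s}-\theta$ satisfy

$$
y_s=-h\sum_{q<s}\omega_{s,q}\,\Pi g_q,\qquad g_q=\nabla F(\theta+y_q).\tag{1}
$$

Hence $\max_s\|y_s\|\le h(\|\Pi g_0\|+\max_s\|y_s\|)$. For $h\le1/2$ this gives

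$$
\|g_s-g_0\|\le\|y_s\|\le2h\|\Pi g_0\|.\tag{2}
$$

## 4 Theory

We first derive an identity for Haar projectors, then the convergence theorem, and then the matching lower bound.

### 4.1 Assumptions and an Identity for Haar Projectors

**Assumption 1 (Convex interpolation).** Each $F_i$ is convex and $L$-smooth, and all are minimized at a common point $\theta^*$.

**Assumption 2 (Conditioning).** The average $f$ is $(L/\kappa)$-strongly convex.

For $a,w\in\mathbb R^d$, let $D_{a,w}$ denote differentiation at $t=0$ along the projectors onto $(I+t\,aw^\top)\operatorname{range}\Pi$. Differentiating $P(P^\top P)^{-1}P^\top$ gives

$$
D_{a,w}\Pi=n(\Pi w)^\top+(\Pi w)n^\top,\qquad n=(I-\Pi)a.\tag{3}
$$

**Lemma 1 (Integration by parts).** For every $C^1$ function $\phi$ of $\Pi$,

$$
\mathbb E[D_{a,w}\phi]=d\,\mathbb E\big[\langle a,(\Pi-\delta I)w\rangle\,\phi\big].
$$

*Proof.* Realize $\Pi$ as the projector onto the range of a standard Gaussian $d\times r$ matrix $W$, and put $B=aw^\top$. The logarithmic derivative at $t=0$ of the density of $(I+tB)W$ is $\operatorname{tr}(BWW^\top)-r\operatorname{tr}B$. Thus

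$$
\mathbb E[D_{a,w}\phi]=\mathbb E\big[(\operatorname{tr}(BWW^\top)-r\operatorname{tr}B)\,\phi\big].
$$

By rotational invariance, $\mathbb E[WW^\top\mid\Pi]$ is a multiple of $\Pi$. Its trace is $dr$, because $\|W\|_F$ is independent of $\Pi$. It therefore equals $d\,\Pi$. ∎

### 4.2 Mean Drift and One-Round Descent

The next lemma says that if all gradients along the local trajectory lie in a half-space, then the mean projected gradient nearly does too. It does not use convexity.

**Lemma 2 (Mean drift).** Let $F$ be $1$-smooth and $h\le1/4$. Let $v$ be a unit vector and $m>0$, with $\langle v,g_s\rangle\ge m$ for every $s<\tau$ and every $\Pi$. Then

$$
\mathbb E\langle v,y_\tau\rangle\le-h\delta\big[(1-4h)m-100\,\varepsilon\|g_0\|\big].
$$

For comparison, Cauchy–Schwarz and (2) give $|\mathbb E\langle\Pi v,g_s-g_0\rangle|\le2h\delta\|g_0\|$. That is the usual drift estimate, and it has $h$ in place of $\varepsilon$.

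*Proof.* Mollification preserves $1$-smoothness and approximates all $g_s$ uniformly, so we may assume $F\in C^2$. By rescaling, assume $\|g_0\|=1$. Write $H_s=\nabla^2F(\theta+y_s)$ and $b=\|\Pi g_0\|^2$, so that $\mathbb Eb=\delta$. By (2),

$$
\|y_s\|\le2h\sqrt b,\qquad\|\Pi g_s\|\le2\sqrt b,\qquad\|g_s\|\le2.
$$

Define

$$
m_s=\langle v,g_s\rangle,\qquad \xi_s=\langle v,(\Pi-\delta I)g_s\rangle,
$$

$$
\bar m=\sum_s\omega_s\mathbb Em_s,\qquad\Xi=\sum_s\omega_s\mathbb E|\xi_s|,\qquad R=\frac1d\sum_s\omega_s\mathbb E\langle v,H_sy_s\rangle.
$$

**Step 1: Differentiating the trajectory.** For a unit vector $a$, equations (1) and (3) give $D_{a,w}y_s=(ny_s^\top+J_s)w$, where $J_s=\Pi J_s\Pi$ solves

$$
J_s=-h\sum_{q<s}\omega_{s,q}\big[\langle n,g_q\rangle\Pi+\Pi H_q(ny_q^\top+J_q)\big].\tag{4}
$$

Taking maxima over $s$, in operator norm and in nuclear norm, yields

$$
\|ny_s^\top+J_s\|\le8h,\qquad\|J_s\|_*\le2hr\sum_q\omega_q|\langle n,g_q\rangle|+4h^2\sqrt b.\tag{5}
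$$

Now take $a=v$. Apply Lemma 1 with $w=e_k$ and $\phi=\langle e_k,g_s\rangle$, and sum over the standard basis:

$$
d\,\mathbb E\xi_s=\mathbb ET_s,\qquad T_s=\langle y_s,H_sn\rangle+\operatorname{tr}(H_sJ_s).\tag{6}
$$

Here $\langle n,g_q\rangle=(1-\delta)m_q-\xi_q$ and $m_q>0$. Consequently

$$
\mathbb E|\langle y_s,H_sn\rangle|\le2h\sqrt\delta,\qquad
\mathbb E|\operatorname{tr}(H_sJ_s)|\le2hr(\bar m+\Xi)+4h^2\sqrt\delta.\tag{7}
$$

**Step 2: Bounding $\Xi$.** Put $\vartheta=\sqrt{\delta/d}=\sqrt r/d$ and $\psi(x)=x/\sqrt{x^2+\vartheta^2}$. Then $|\psi|\le1$, $|\psi'|\le1/\vartheta$ and $x\psi(x)\ge|x|-\vartheta$. Repeating the derivation of (6) with $\phi=\psi(\xi_s)\langle e_k,g_s\rangle$ gives

$$
d\,\mathbb E[\xi_s\psi(\xi_s)]=\mathbb E[\psi(\xi_s)T_s+\psi'(\xi_s)Q_s],
$$

where

$$
Q_s=\|n\|^2\|\Pi g_s\|^2+\langle\Pi v,\Pi g_s\rangle\langle n,g_s\rangle+\big\langle(\Pi-\delta I)v,\,H_s(ny_s^\top+J_s)\Pi g_s\big\rangle.
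$$

Both $\|\Pi v\|^2$ and $\|(\Pi-\delta I)v\|^2$ have mean at most $\delta$. By Cauchy–Schwarz, each of the three terms of $Q_s$ has mean absolute value at most $4\delta$. With (7),

$$
\mathbb E|\xi_s|\le\vartheta+\frac{12\delta}{d\vartheta}+\frac{\mathbb E|T_s|}{d}\le14\vartheta+\tfrac12(\bar m+\Xi).
$$

Thus $\Xi\le28\vartheta+\bar m$.

Insert this into (6) and (7), and note that $\sqrt\delta/d=\delta/\sqrt{rd}$. The trace term, divided by $d$, has mean absolute value at most $4h\delta\bar m+56\delta\varepsilon$. Replacing $n$ by $v$ in the other term costs at most $2h\delta/d\le2\delta\varepsilon$. Hence

$$
-\frac1h\mathbb E\langle v,y_\tau\rangle=\delta\bar m+\sum_s\omega_s\mathbb E\xi_s\ge(1-4h)\delta\bar m+R-58\delta\varepsilon.\tag{8}
$$

**Step 3: Bounding $R$.** Take instead $a=w=g_0$. Write $n=(I-\Pi)g_0$ and $\dot y_s=D_{g_0,g_0}y_s$. By (4),

$$
\dot y_s=n\langle g_0,y_s\rangle-h\sum_{q<s}\omega_{s,q}\big[\langle n,g_q\rangle\Pi g_0+\Pi H_q\dot y_q\big].
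$$

From (2), (5) and $\langle n,g_0\rangle=1-b$ we get

$$
|\langle g_0,y_s\rangle|\le2hb,\qquad\|\dot y_q\|\le8h\sqrt b,\qquad\|\langle n,g_q\rangle\Pi g_0-\Pi g_q\|\le b+4h\sqrt b.
$$

Comparison with (1) gives $\|\dot y_s-y_s\|\le3hb+12h^2\sqrt b$. Lemma 1 with $\phi=m_s$ gives

$$
\mathbb E\langle v,H_s\dot y_s\rangle=d\,\mathbb E[(b-\delta)m_s]\ge d\delta(m-\mathbb Em_s).
$$

Therefore $R\ge\delta(m-\bar m)-12\delta\varepsilon$. We also have the direct bound $R\ge-2h\sqrt\delta/d$. Averaging these two bounds with weights $1-4h$ and $4h$ yields

$$
R\ge(1-4h)\delta(m-\bar m)-20\delta\varepsilon.
$$

Substitution into (8) cancels $\bar m$ and proves the lemma. ∎

**Lemma 3 (One-round descent).** Under Assumption 1, if $h\le1/20$, then

$$
\mathbb E\big[\|\theta^{t+1}-\theta^*\|^2\mid\theta^t\big]\le\big(1+h\delta(200\varepsilon)^2\big)\|\theta^t-\theta^*\|^2-\frac{h\delta}{2L}\big(f(\theta^t)-f(\theta^*)\big).
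$$

*Proof.* By convexity of the squared norm, it suffices to treat one client. Normalize so that $\theta^*=0$ and $F(0)=0$. Then $\|g_0\|^2\le2F(\theta)$, and we may assume $F(\theta)>0$. Convexity, smoothness and (2) give

$$
\langle\theta,g_s\rangle\ge F(\theta+y_s)-\langle y_s,g_s\rangle\ge F(\theta)-\tfrac12\|y_s\|^2\ge(1-4h^2)F(\theta).
$$

Apply Lemma 2 with $v=\theta/\|\theta\|$, and use $\mathbb E\|y_\tau\|^2\le8h^2\delta F(\theta)$:

$$
\mathbb E\|\theta+y_\tau\|^2\le\|\theta\|^2-h\delta\big[2(1-4h)(1-4h^2)-8h\big]F(\theta)+200h\delta\varepsilon\|\theta\|\|g_0\|.
$$

The bracket is at least $1$. Finally, $200\varepsilon\|\theta\|\|g_0\|\le(200\varepsilon)^2\|\theta\|^2+F(\theta)/2$. ∎

### 4.3 Main Convergence Theorem

**Theorem 1 (Convergence on smooth convex clients).** Let Assumption 1 hold, with any $1\le r\le d$, $\tau\ge1$ and $\mu\in[0,1)$. Write $R_0=\|\theta^0-\theta^*\|$.

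(a) Under Assumption 2, if $h\le1/20$ and $\varepsilon\le1/(600\sqrt\kappa)$, then

$$
\mathbb E\|\theta^T-\theta^*\|^2\le\Big(1-\frac{h\delta}{8\kappa}\Big)^TR_0^2.
$$

These conditions hold for $h=c\min\{1,(rd/\kappa)^{1/4},d/\sqrt{\kappa r}\}$ with an absolute constant $c>0$.

(b) Without Assumption 2, a suitable constant stepsize gives, with an absolute implied constant,

$$
\frac1T\sum_{t<T}\mathbb E\big[f(\theta^t)-f(\theta^*)\big]=O\!\left(LR_0^2\Big[\frac1{\delta T}+\frac{(rd)^{-1/5}}{(\delta T)^{4/5}}+\frac{(r/d^2)^{1/3}}{(\delta T)^{2/3}}\Big]\right).
$$

*Proof.* For (a), insert $f(\theta)-f(\theta^*)\ge\frac{L}{2\kappa}\|\theta-\theta^*\|^2$ into Lemma 3.

For (b), take $h=c\min\{1,(rd/(\delta T))^{1/5},(d^2/(r\delta T))^{1/3}\}$ with $c$ small enough that $Th\delta(200\varepsilon)^2\le1$. Lemma 3 then gives $\mathbb E\|\theta^t-\theta^*\|^2\le3R_0^2$ for $t\le T$. Summing Lemma 3 over $t<T$ bounds the left side by $8LR_0^2/(h\delta T)$. ∎

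### 4.4 A Trap Above the Threshold

Fix $\tau\ge3$ and $\mu$. We construct four losses on which recursion (1) stalls. Let $K\ge1$ be a constant, to be chosen in terms of $\tau$ and $\mu$, and put

$$
\sigma=\frac{r}{h\sqrt d},\qquad G=\frac{K\sqrt{rd}}{h^2}.
$$

In the construction, $h+\sigma$ is sufficiently small. Implied constants depend only on $\tau,\mu,K$. The notation $o(1)$ refers to $h+\sigma\to0$, uniformly in all other quantities.

Let $\Omega=(\omega_{s,q})$ be the strictly lower triangular matrix of weights, and set

$$
(k_{s,q})=(I+h\Omega)^{-1}\Omega=\Omega+O(h),\qquad\lambda_s=\sum_qk_{s,q}=\frac{S_s}{S_\tau}+O(h).
$$

Thus $0=\lambda_0<\lambda_1<\dots<\lambda_\tau$, with gaps bounded below.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[4,\infty)$, and has $\chi'=1/2$ on $[2,3]$. Define

$$
U(\rho,z)=a_0\,\chi(\rho)\big[\chi(z)\cos(\rho/\lambda_1)+\sin(\rho/\lambda_{\tau-1})\big].
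$$

Here $a_0=a_0(\tau,\mu)>0$ is small enough that all first and second partial derivatives of $U$ are at most $0.01$ in absolute value. Let $\Phi$ satisfy $\Phi'(z)=\min\{\max\{z,0\},5\}$.

Fix orthogonal unit vectors $e,v$, and write $\theta=x+zv$ with $x\perp v$. The four clients, indexed by $i,j\in\{\pm1\}$, are

$$
F_{ij}(\theta)=\tfrac12\big\|x-i(G+z/G)e\big\|^2+(G+z/G)^2+\Phi(z)+jU(\|x\|,z).
$$

**Lemma 4 (The instance).** Each $F_{ij}$ is $3$-smooth and $G^{-2}$-strongly convex, with minimizer $\theta^*=-G^2v$.

*Proof.* The Hessian form of the first two terms, in a direction $(\dot x,\dot z)$, lies between $\frac12\|\dot x\|^2+\dot z^2/G^2$ and $2\|\dot x\|^2+4\dot z^2/G^2$. The Hessian of $U(\|x\|,z)$ has norm at most $0.02$. Its $z$ row and column vanish unless $z\in[1,4]$, and there $\Phi''=1$. This gives both bounds for $G\ge2$. Every term has zero gradient at $\theta^*$. ∎

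The trap is the set $\mathcal D=\{\|x\|^2\le r,\ 2\le z\le5\}$. It is the region where the three functions

$$
V_1=3-z,\qquad V_2=z-4,\qquad V_3=2\|x\|^2/r-1
$$

are all at most $1$.

**Lemma 5 (Drift into the trap).** For a suitable $K$ and sufficiently small $h+\sigma$, the following holds. Run one round of (1) with these four clients from $\theta\in\mathcal D$, and let $\theta^+$ be the average. There is a random variable $M\ge1$ with $\mathbb P(M>u)\le Ce^{-cu^2}$ such that each $V\in\{V_1,V_2,V_3\}$ satisfies

$$
|V(\theta^+)-V(\theta)|=O(M^8h\delta),
$$

$$
\mathbb E[V(\theta^+)-V(\theta)]\le-h\delta\quad\text{whenever }V(\theta)\ge0.
$$

*Proof.* Put

$$
b=\|\Pi e\|^2,\quad w=\frac{\Pi e}{\sqrt b},\quad\nu=\langle v,w\rangle,\quad\beta=\sqrt{b/\delta},\quad\ell=hG\sqrt b=\frac{Kr\beta}{h}.
$$

Let $M$ be the maximum of $1$, the ratios $\|\Pi p\|/(\sqrt\delta\|p\|)$ for $p\in\{e,v,x\}$, and the ratios $\sqrt d\,|\langle v,\Pi p\rangle|/\|\Pi p\|$ for $p\in\{e,x\}$. Omit $x$ if it is zero.

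For a unit vector $p$, the variable $\|\Pi p\|^2$ has law $\mathrm{Beta}(r/2,(d-r)/2)$. The component of $\Pi p$ orthogonal to $p$ has an independent uniform direction in $p^\perp$. These two facts give the tail bound for $M$, with absolute constants, and also

$$
\mathbb E[\nu^2\mid b]=\frac{1-b}{d-1},\quad\mathbb E\nu^2\le\frac1d,\quad\mathbb E\langle v,\Pi x\rangle=0,\quad\mathbb E|\langle v,\Pi x\rangle|\le\delta.\tag{9}
$$

Since $h\sigma=\sqrt{\delta r}\ge\sqrt\delta\ge d^{-1/2}$, we have

$$
|\ell\nu|\le KM^2\sigma,\qquad\ell\nu^2\le KM^3h\sigma^2,
$$

$$
\|\Pi v\|,\ \|\Pi x\|\le Mh\sigma,\qquad\|\Pi v\|^2,\ |\langle v,\Pi x\rangle|\le M^2\delta.
$$

**Step 1: Reduction to three coefficients.** Fix a client. Write its $s$-th iterate as $X_s+Z_sv$ with $X_s\perp v$, and put $\rho_s=\|X_s\|$ and $\zeta_s=Z_s-z$. Its gradient there is

$$
g_s=-i(G+Z_s/G)e+A_sX_s+B_sv,
$$

where

$$
A_s=1+j\frac{U_\rho(\rho_s,Z_s)}{\rho_s},\qquad
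B_s=3+\Phi'(Z_s)+jU_z(\rho_s,Z_s)+\frac{3Z_s}{G^2}-\frac{i\langle e,X_s\rangle}{G}.
$$

We read $U_\rho/\rho$ as $0$ for $\rho\le1$, so $|A_s-1|\le0.01$. Also $\|g_0\|\le2G$, so the argument for (2) gives $\|y_s\|\le4hG$. Hence $|B_s-3-z|\le0.01+|\zeta_s|+O(h)$.

By induction, $y_s=iu_sw+p_s\Pi x+c_s\Pi v$, with coefficients defined by

$$
\begin{aligned}
u_s&=\sum_{q<s}\omega_{s,q}\big[\ell(1+Z_q/G^2)-hA_qu_q\big],\\
p_s&=-h\sum_{q<s}\omega_{s,q}A_q(1+p_q),\\
c_s&=-h\sum_{q<s}\omega_{s,q}\big[B_q+A_q(c_q-\zeta_q)\big].
\end{aligned}
$$

Moreover, $\zeta_s=iu_s\nu+p_s\langle v,\Pi x\rangle+c_s\|\Pi v\|^2$. Taking maxima over $s$ gives

$$
|u_s|\le2\ell,\qquad|p_s|\le2h,\qquad c_s=O(M^2h),\qquad\zeta_s=O(M^2(h+\sigma)).
$$

It follows that $\zeta_s=iu_s\nu+O(M^4h\delta)$ and

$$
|p_\tau+h|\le0.02h,\qquad|c_\tau+h(3+z)|\le0.01h+O(M^2h(h+\sigma)).\tag{10}
$$

**Step 2: A scalar model for $u_s$.** Let $\rho(u)=\sqrt{\|x\|^2+u^2}$ and $\varphi(u,z)=\partial_u[U(\rho(u),z)]$. Because $U$ vanishes for $\rho\le1$, the function $\varphi$ and its derivatives of each fixed order are bounded uniformly in $x$.

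We have $X_s=x+iu_s(w-\nu v)+O(M^3h^2\sigma)$ and

$$
\|x+iu(w-\nu v)\|^2=\rho(u)^2-u^2\nu^2+2iu\langle\Pi x,w\rangle.
$$

Since $|u|\le\rho(u)$, these imply

$$
|\rho_s-\rho(u_s)|\le2\|\Pi x\|+O(M^3h\sigma(h+\sigma)).
$$

The bounds $|U_{\rho\rho}|\le0.01$ and $|U_\rho/\rho|\le0.01$ give

$$
|A_su_s-u_s-j\varphi(u_s,Z_s)|\le0.02\,|\rho_s-\rho(u_s)|.
$$

Also $\ell Z_s/G^2=O(M^3h^3/d)$. Solving the linear part of the recursion for $u_s$ therefore yields

$$
u_s=\lambda_s\ell+\sum_{q<s}k_{s,q}\big[-jh\,\varphi(u_q,Z_q)+E_q\big],
$$

$$
|E_q|\le0.04h\|\Pi x\|+O(M^3h^2\sigma(h+\sigma)).
$$

In particular $u_s=\lambda_s\ell+O(M^3h)$, and so $Z_s=z+i\lambda_s\ell\nu+O(M^4h^2\sigma)$.

Define the model recursion

$$
\mathcal U_s(\gamma,\xi)=\lambda_s\ell-\gamma\sum_{q<s}k_{s,q}\,\varphi\big(\mathcal U_q(\gamma,\xi),\,z+\lambda_q\xi\big).
$$

Let $\bar u$ be the average of $iu_\tau$ over the four clients, and let $\hat u=\frac14\sum_{i,j}i\,\mathcal U_\tau(jh,i\ell\nu)$. Subtract the two recursions, using that $\varphi$ is Lipschitz and $\sum_q|k_{s,q}|\le1+O(h)$. This gives

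$$
|\bar u-\hat u|\le0.05h\|\Pi x\|+O(M^4h^2\sigma(h+\sigma)).\tag{11}
$$

**Step 3: The resonance.** For $|\gamma|\le1$, the derivatives of $\mathcal U_\tau$ in $(\gamma,\xi)$ are bounded uniformly in $\ell$. Also $\mathcal U_\tau(0,\xi)$ does not depend on $\xi$. The average $\hat u$ keeps the part of $\mathcal U_\tau$ that is even in $\gamma$ and odd in $\xi$. Taylor's theorem therefore gives

$$
\hat u=h^2\ell\nu\big[\Gamma(\ell)+O(h+|\ell\nu|)\big],\tag{12}
$$

where $\Gamma=\frac12\partial_\gamma^2\partial_\xi\mathcal U_\tau(0,0)$. Since $\varphi(0,\cdot)=0$,

$$
\Gamma(\ell)=\sum_{1\le q<s<\tau}k_{\tau,s}k_{s,q}\Big[\lambda_q\varphi_u(\lambda_s\ell,z)\varphi_z(\lambda_q\ell,z)+\lambda_s\varphi_{uz}(\lambda_s\ell,z)\varphi(\lambda_q\ell,z)\Big].
$$

Let $\Gamma_\infty$ be the same expression with $\varphi$ replaced by

$$
a_0\Big[-\frac{\chi(z)}{\lambda_1}\sin\frac{u}{\lambda_1}+\frac1{\lambda_{\tau-1}}\cos\frac{u}{\lambda_{\tau-1}}\Big].
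$$

If $\beta\ge\sqrt h$, then $\ell\ge r/\sqrt h$. At $u=\lambda_s\ell$ with $s\ge1$, the cutoff $\chi(\rho(u))$ then equals $1$, and $\rho(u)-u$, $\rho'(u)-1$ and $\rho''(u)$ are $O(\sqrt h)$. So $\Gamma=\Gamma_\infty+O(\sqrt h)$ in this case. Both functions are bounded, and thus $\mathbb E[\beta|\Gamma-\Gamma_\infty|]=O(\sqrt h)$.

Each term of $\Gamma_\infty$ is a product of two sinusoids in $\ell$. For some $1\le q<s\le\tau-1$, their frequencies form one of the pairs

$$
\Big(\frac{\lambda_s}{\lambda_1},\frac{\lambda_q}{\lambda_1}\Big),\qquad
\Big(\frac{\lambda_s}{\lambda_{\tau-1}},\frac{\lambda_q}{\lambda_1}\Big),\qquad
\Big(\frac{\lambda_s}{\lambda_1},\frac{\lambda_q}{\lambda_{\tau-1}}\Big).
$$

The two frequencies coincide only in the second pair with $(q,s)=(1,\tau-1)$. That term exists because $\tau\ge3$, and it equals

$$
2\Gamma_0\chi'(z)\sin^2\ell,\qquad\Gamma_0=\frac{a_0^2\,k_{\tau,\tau-1}k_{\tau-1,1}}{2\lambda_{\tau-1}^2}.
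$$

So $\Gamma_\infty$ is $\Gamma_0\chi'(z)$ plus finitely many bounded sinusoids whose frequencies are bounded away from zero.

These sinusoids average out. The density of $\beta$ is $\pi(\beta)\propto\beta^{r-1}(1-\delta\beta^2)^{(d-r-2)/2}$. The function $\beta(1-b)\pi(\beta)$ vanishes at both endpoints. Its derivative is $(r-db)\pi(\beta)$, which has $L^1$ norm at most $2r$. As $\ell=Kr\beta/h$, one integration by parts shows that each sinusoid contributes $O(h)$ to $\mathbb E[\beta(1-b)\Gamma_\infty]$. By (9) and (12),

$$
\mathbb E[\hat u\nu]=Kh\delta\big[c_*\chi'(z)+o(1)\big],\qquad c_*=\Gamma_0\,\mathbb E[\beta(1-b)].\tag{13}
$$

From $\mathbb E\beta^2=1$ and $\mathbb E\beta^4\le3$ we get $\mathbb E\beta\ge3^{-1/2}$, while $\mathbb E[\beta b]=O(\delta)$. So $c_*$ is bounded below by a positive constant depending only on $\tau$ and $\mu$. Choose $K$ so that $Kc_*\ge16$.

**Step 4: Collecting the drifts.** With bars denoting client averages,

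$$
\Delta:=\theta^+-\theta=\bar uw+\bar p_\tau\Pi x+\bar c_\tau\Pi v.
$$

By (10)–(12), $\|\Delta\|=O(M^4h^2\sigma)$ and $\langle v,\Delta\rangle=O(M^5h\delta)$. The increment of $\|x\|^2$ is

$$
2\langle\Pi x,\Delta\rangle+\|\Delta\|^2-\langle v,\Delta\rangle^2=O(M^8h\delta r).
$$

This proves the increment bounds.

Next, (9)–(11) and (13), with $h\sigma/\sqrt d=\delta$, give

$$
\Big|\frac{\mathbb E\langle v,\Delta\rangle}{h\delta}-\big(Kc_*\chi'(z)-3-z\big)\Big|\le0.05+0.02+0.01+o(1).
$$

The mean increment of $z$ is thus at least $h\delta$ on $[2,3]$ and at most $-h\delta$ on $[4,5]$. This handles $V_1$ and $V_2$.

For $V_3$, reflect the subspace across $v^\perp$. The reflection preserves the law of $\Pi$, fixes $\ell$ and $\langle x,w\rangle$, and reverses the signs of $\nu$ and $\hat u$. Hence $\mathbb E[\hat u\langle x,w\rangle]=0$. Using $|\langle x,w\rangle|\le\|\Pi x\|$ and (9)–(11),

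$$
\mathbb E\langle x,\Delta\rangle\le-0.93\,h\delta\|x\|^2+0.01\,h\delta+o(h\delta r).
$$

Also $\mathbb E\|\Delta\|^2=O(h^2\delta r)$. When $\|x\|^2\ge r/2$, the mean increment of $\|x\|^2$ is therefore at most $-h\delta r/2$. ∎

**Theorem 2 (Trapping).** For every $\tau\ge3$ and $\mu\in[0,1)$ there is $C=C(\tau,\mu)\ge1$ with the following property. Suppose that $\eta\le1/L$ and that $h=\eta LS_\tau$ satisfies

$$
h\ge\frac{Cr}{\sqrt d},\qquad h^4\kappa\ge C\,rd.
$$

Then there are four $L$-smooth, $(L/\kappa)$-strongly convex clients with a common minimizer $\theta^*$, and a point $\theta^0\ne\theta^*$, such that for every $T\ge1$,

$$
\mathbb P\Big(\min_{t\le T}\|\theta^t-\theta^*\|^2<0.9\,\|\theta^0-\theta^*\|^2\Big)\le T\exp(-d^{1/10}).
$$

*Proof.* **Step 1: Scaling.** Since $h\le S_\tau$, we can fix $c_1=c_1(\tau,\mu)\le1/3$ so that $h'=c_1h$ is as small as needed. Then $r/(h'\sqrt d)\le1/(c_1C)$ is also small when $C$ is large.

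Build the $F_{ij}$ with $h'$, and give the clients the losses $c_1LF_{ij}$. Their local iterates follow (1) with $h'$ and $F_{ij}$. By Lemma 4, they are $L$-smooth and $(L/\kappa)$-strongly convex once $C\ge K^2/c_1^5$. From now on, write $h$ for $h'$.

Start at $\theta^0=3.5\,v$. The initial distance to $\theta^*$ is $G^2+3.5$, and every point of $\mathcal D$ is at distance at least $G^2+2$. As $G$ is large, it suffices to bound the probability of leaving $\mathcal D$.

**Step 2: The exit time.** Put $\Lambda=(h\delta)^{-1/5}$, and call a round *good* if its variable $M$ satisfies $M^2\le\Lambda$. A round is bad with conditional probability $O(e^{-c\Lambda})$.

Fix $V\in\{V_1,V_2,V_3\}$, and let $\Delta V$ be its increment in a round started in $\mathcal D$. In a good round, $\Lambda|\Delta V|=O(1)$. If $V\ge0$, Lemma 5 and the tail bound on $M$ give $\mathbb E[\Delta V;\text{good}]\le-h\delta/2$. Hence

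$$
\mathbb E\big[e^{\Lambda\Delta V};\text{good}\big]\le1-\tfrac12\Lambda h\delta+O\big((\Lambda h\delta)^2\big)\le1.
$$

If $V<0$, then $e^{\Lambda(V+\Delta V)}=O(1)$ in a good round.

Stop the process $e^{\Lambda V(\theta^t)}$ when $\theta^t$ leaves $\mathcal D$, and set it to zero if a bad round has occurred by then. It starts below $1$, and its expectation grows by $O(1)$ per round. Leaving $\mathcal D$ requires one of the three functions to exceed $1$. Markov's inequality and a union bound thus bound the exit probability by time $T$ by $O(Te^{-c\Lambda})$.

Finally, $\Lambda=(h^2\sigma)^{-1/5}d^{1/10}$. So this bound is at most $T\exp(-d^{1/10})$ when $h+\sigma$ is small. ∎

### 4.5 Round Complexity Under the Best Stepsize

Let $T^*$ be the least $T$ for which some stepsize $\eta\le1/L$ guarantees

$$
\mathbb E\|\theta^T-\theta^*\|^2\le\tfrac12\|\theta^0-\theta^*\|^2
$$

for all starting points and all problems satisfying Assumptions 1 and 2. The stepsize may depend on $L,\kappa,r,d,\tau,\mu$.

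**Corollary 1 (Optimal round complexity).** Fix $\tau\ge3$ and $\mu\in[0,1)$. For all $1\le r\le d$ and $1\le\kappa\le(d/r)^3$,

$$
T^*=\Theta\!\left(\frac{d\kappa}{r}\max\Big\{1,\Big(\frac{\kappa}{rd}\Big)^{1/4}\Big\}\right).
$$

The upper constant is absolute, and the lower constant depends only on $\tau$ and $\mu$.

*Proof.* Put $h_*=(rd/\kappa)^{1/4}$. The condition $\kappa\le(d/r)^3$ gives

$$
\frac r{\sqrt d}\le h_*\le\frac d{\sqrt{\kappa r}}.
$$

The upper bound follows from Theorem 1(a) with $h=c\min\{1,h_*\}$.

For the lower bound, first suppose $h\ge Ch_*$, with $C$ from Theorem 2. That theorem forces $T\ge\frac49\exp(d^{1/10})$. This suffices, because the claimed order is at most $d^5$.

Otherwise $h\le\min\{S_\tau,Ch_*\}$. Give every client the loss $\frac L{2\kappa}\|\theta\|^2$. By (1), the update is $\Pi\theta$ times a scalar of size $O(h/\kappa)$. One round therefore multiplies the mean squared error by at least $1-O(h\delta/\kappa)$, and halving it takes $\Omega(\kappa/(h\delta))$ rounds. ∎

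## 5 Conclusion

On smooth convex problems with a common minimizer, FedSLoP needs $O(d\kappa/r)$ rounds as long as $\kappa\lesssim\min\{rd,d^2/r\}$. For three or more local steps and $rd\lesssim\kappa\le(d/r)^3$, its largest safe normalized stepsize has order $(rd/\kappa)^{1/4}$. Larger stepsizes admit long-lived spurious attractors, although neither FedAvg nor random subspace descent needs any such restriction.

The lower bound concerns FedSLoP as defined, with plain averaging and a constant stepsize. It does not cover server extrapolation, which can imitate a single local step. We have not determined whether Theorem 1 is tight for $\tau=2$ or for $\kappa>(d/r)^3$. The upper bound uses exact gradients and a Haar subspace of the whole parameter space, so stochastic gradients and layerwise projectors need separate analysis.
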